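\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bounds for the Nuclear Norm of an Image in Terms of Its Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank regularized models for image segmentation add the nuclear norm to a penalty on the discrete gradient. We determine how large the first term can be when the second is given. After row and column means are removed, the sum of the $r$ largest singular values of any matrix is at most $(2/\pi^2+o(1))\ln r$ times the geometric mean of its horizontal and vertical variations, measured with circulant differences. The bound is uniform in the size of the matrix, and diagonal bands show that $2/\pi^2$ is optimal. Without the wrap-around differences, the optimal constant is $1/\pi$. We deduce an asymptotically sharp comparison between the nuclear norm and the convex-non-convex penalty on segmented images, the threshold at which a cartoon-texture model degenerates, and the asymptotics of the best constant in a Gagliardo--Nirenberg inequality for Schatten norms.
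\end{abstract}

\section{Introduction}
Variational methods in image processing often use two regularization terms at once. One acts on the discrete gradient and favors images with short edges \cite{CNC,ROF}. The other is the nuclear norm $\|\cdot\|_*$, which stands in for the rank. Such models have been applied to the completion of visual data \cite{YH} and to the separation of cartoon and texture \cite{TH,ZH}. To weigh one term against the other, one has to know how their sizes are related.

El Guide, El Hachimi, Jbilou, and Reichel \cite{EEJR} recover an image $U\in\R^{n_1\times n_2}$ from data $B$ by minimizing
\begin{equation}\label{model}
\frac{\lambda}{2}\|U-B\|_F^2+R(U)+\|U\|_*,\qquad
R(U)=\sum_{i,j}\phi\bigl(\|(\nabla U)_{ij}\|_2\bigr).
\end{equation}
Their gradient is formed with circulant matrices, so that
\[
(\nabla U)_{ij}=[\,U_{i,j+1}-U_{ij},\ U_{i+1,j}-U_{ij}\,]^T
\]
with cyclic indices. The function $\phi$ is the convex-non-convex (CNC) penalty of Chan et al. \cite{CNC}. Given $a>0$ and $0<T<T_2$, it is determined by $\phi(0)=0$ and
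\begin{equation}\label{phi}
\phi'(t)=\begin{cases}a(T_2-T)t/T,&0\le t\le T,\\ a(T_2-t),&T\le t\le T_2,\\ 0,&t\ge T_2.\end{cases}
\end{equation}
The last two terms of \eqref{model} are introduced in \cite{EEJR} as separate priors. They are not unrelated, since an image without edges is constant. We ask the following question. \emph{How large can the nuclear norm of an image be when the size of its gradient is prescribed, and does the answer depend on the use of circulant differences?}

Define the variations
\[
V_1(U)=\sum_{i,j}|U_{i,j+1}-U_{ij}|,\qquad V_2(U)=\sum_{i,j}|U_{i+1,j}-U_{ij}|,\qquad V=V_1+V_2.
\]
The free-boundary variations $V_1^f$, $V_2^f$, and $V^f$ are the same sums without the wrap-around terms. Let $\Pi$ denote the orthogonal projector onto the vectors of mean zero, in any dimension, and put $U^\circ=\Pi U\Pi$. Thus $U^\circ$ has zero row and column means, and $U-U^\circ$ has rank at most two. The Ky Fan norm $\|U\|_{(r)}=\sigma_1+\dots+\sigma_r$ is the sum of the $r$ largest singular values. It equals $\|U\|_*$ when $r\ge{\rm rank}(U)$.

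The corresponding question for the Frobenius norm is answered by the inequality of Gagliardo and Nirenberg; see \cite{Ni}. Birman and Solomyak \cite{BS} survey decay rates of singular values under smoothness conditions on a kernel. Nikiforov \cite{Nik} surveys extremal problems for the nuclear norm under constraints such as the size of the matrix and of its entries. The closest general result known to us is due to Cohen, DeVore, Petrushev, and Xu \cite{CDPX}; see \cite{NW} for a discrete version. It states that the $k$th largest Haar coefficient of a square image of mean zero is $O(V^f/k)$. Bivariate Haar functions have rank one, so this yields $\|U^\circ\|_{(r)}=O(V^f\ln r)$ with an unspecified constant.

Sharp constants are classical in two special cases. For a single monotone edge, the constant $1/\pi$ comes from the norm of triangular truncation \cite{ACN}. For circulant matrices, the problem reduces to the computation behind the Lebesgue constants of Fourier series \cite{Zy}. We are not aware of a sharp constant for general images, whose edges may be numerous and rough at every scale.

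We show that, as $r\to\infty$ and uniformly in $n_1$, $n_2$, and $U$,
\begin{equation}\label{answer}
\|U^\circ\|_{(r)}\le\Bigl(\frac{2}{\pi^2}+o(1)\Bigr)\ln r\,\sqrt{V_1V_2},\qquad
\|U^\circ\|_{(r)}\le\Bigl(\frac1\pi+o(1)\Bigr)\ln r\,\sqrt{V_1^fV_2^f},
\end{equation}
and that both constants are optimal. The boundary condition therefore changes the leading term. Informally, a row of a periodic image that crosses an edge has to cross back, and no arrangement of edges can prevent the two crossings from partly canceling.

The proofs adapt several classical ideas. We represent an image as an area integral along a curve in Hilbert space that is H\"older continuous of order $1/2$. This is the borderline case of Young's integral \cite{Yo}. We estimate the integral by Fourier series, as in Hurwitz's proof of the isoperimetric inequality \cite{Hu}. The periodic case also uses Rockafellar's construction of potentials from cyclic inequalities \cite{Ro} and an extension of Beurling--Ahlfors type \cite{BA}.

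Our results are: (i) the sharp inequalities \eqref{answer} with remainder estimates, (ii) a bound with an explicit constant for every image size, and (iii) asymptotically sharp consequences for the model \eqref{model}, for cartoon-texture decomposition, and for kernels of bounded variation.

Section \ref{sec2} reduces the problem to boundary curves. Section \ref{sec3} derives the inequalities and ends with the main result, Theorem \ref{main}. Applications are given in Section \ref{sec4}, and Section \ref{sec5} contains closing comments. Two proofs are placed in the appendices.

\section{The reduction method}\label{sec2}
This section expresses a binary image through its edges and shows that it suffices to treat binary images with $O(r)$ edges. Throughout, $C$ denotes an absolute constant whose value may change, and $p\otimes q$ is the operator $z\mapsto\langle q,z\rangle p$.

A \emph{grid image} is a function $u$ on $[0,\ell_1]\times[0,\ell_2]$ that is constant on the cells of a uniform grid with cell sides $h_1$ and $h_2$. We identify $u$ with the integral operator from $H_2$ to $H_1$ that has kernel $u$, where $H_i$ is the real space $L^2(0,\ell_i)$. As before, $u^\circ=\Pi u\Pi$.

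Let $V(u)$ be the sum, over all grid edges, of the length of the edge times the absolute jump across it. Here opposite sides of the rectangle are identified. Omitting the edges on the frame of the rectangle gives $V^f(u)$. For $h_1=h_2=1$, these quantities and the singular values agree with those of the matrix of cell values. A dilation of the domain by a factor $c$ multiplies all of them by $c$. We call $u$ \emph{binary} if its values lie in $\{0,1\}$, and \emph{normalized} if it is binary and $h_1,h_2\in[1,2]$.

\subsection{Representation by boundary curves}
Let
\[
X(x)=\Pi1_{[0,x]}\in H_1,\qquad Y(y)=\Pi1_{[0,y]}\in H_2.
\]
These curves vanish at both ends of their intervals, and we extend them periodically. Since $\|X(x+d)-X(x)\|^2=d(1-d/\ell_1)$ for $0\le d\le\ell_1$, we have
\begin{equation}\label{spiral}
\|X(x)-X(x')\|^2\le\min\{|x-x'|,\ell_1/4\},
\end{equation}
and likewise for $Y$. For a walk $\gamma$ along grid edges with vertices $(x_j,y_j)$, $0\le j\le N$, put $X_j=X(x_j)$, $Y_j=Y(y_j)$, and
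\[
A_\gamma=\sum_{j=0}^{N-1}(X_{j+1}-X_j)\otimes Y_j.
\]

\begin{lemma}\label{walks}
Let $u$ be a binary grid image. Then $u^\circ=\sum_\gamma A_\gamma$ for a finite family of walks, which can be chosen in either of the following ways:
\begin{enumerate}
\item[(a)] The walks are closed on the torus, their total length is $V(u)$, and their total signed displacement is zero in each coordinate.
\item[(b)] The walks lie in the rectangle, their total length is $V^f(u)$, and each is closed or has both ends on the frame.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\gamma$ runs clockwise around the cell $[x,x']\times[y,y']$, then
\[
A_\gamma=(X(x')-X(x))\otimes(Y(y')-Y(y)),
\]
which is the centered indicator of the cell. Sum over the cells where $u=1$. Edges traversed in both directions cancel, and each jump edge on the torus remains once. The boundary of a cell has zero displacement and equal in- and out-degrees at every vertex. Both properties survive the cancellation, so the remaining edges split into closed walks as in (a).

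An edge on the frame contributes nothing, because either $Y=0$ or $X$ is constant along it. After these edges are deleted, the degrees still balance at all interior vertices. This gives (b).
\end{proof}

\subsection{Reduction to coarse binary images}
Let $U_t$ be the binary matrix that indicates where $U_{ij}>t$. The discrete coarea formula reads
\begin{equation}\label{coarea}
U^\circ=\int_\R U_t^\circ\,dt,\qquad V(U)=\int_\R V(U_t)\,dt,
\end{equation}
and it holds for $V^f$ as well. Hence a bound for a norm of $U^\circ$ by a multiple of $V(U)$ or $V^f(U)$ needs to be checked only for binary matrices.

\begin{lemma}\label{coarse}
Let $r\ge2$ and $\kappa\ge1$. Assume that $\|u^\circ\|_*\le\kappa V(u)$ for every normalized image with $V(u)\le3r$. Then every real matrix satisfies
\[
\|U^\circ\|_{(r)}\le2(\kappa+3)\sqrt{V_1(U)V_2(U)}.
\]
The same statement holds for the free-boundary variations.
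\end{lemma}

\begin{proof}
The argument is the same in both cases. First let $U$ be binary with $V=V(U)>0$, and let $u$ be its grid image with unit cells. Put $h=V/r$ and divide the $i$th side into $m_i=\max\{1,\lfloor n_i/h\rfloor\}$ equal parts. The new cell sides $h_i=n_i/m_i$ are at most $2h$, and $h_i\ge h$ unless $m_i=1$.

Choose an offset $\omega$ uniformly in $[0,h_1]\times[0,h_2]$. On each new cell, let $u_\omega$ equal the value of $u$ at the point with offset $\omega$. Sampling does not increase the variation of a function along a line, so $\mathbb E\,V(u_\omega)\le V$. For two points of one cell, $|u(x,y)-u(x',y')|$ is at most the variation of $u(\cdot,y)$ plus that of $u(x',\cdot)$ within the cell. Integration gives $\mathbb E\|u-u_\omega\|_{L^1}\le2hV$. Hence some $\omega$ satisfies
\begin{equation}\label{omega}
\kappa V(u_\omega)+h^{-1}\|u-u_\omega\|_{L^1}\le(\kappa+2)V.
\end{equation}

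In particular, $V(u_\omega)\le3rh$. If $m_1=1$ or $m_2=1$, then $u_\omega^\circ=0$. Otherwise the assumption applies to $u_\omega$ after a dilation by $1/h$. In either case, $\|u_\omega^\circ\|_*\le\kappa V(u_\omega)$. Both images are binary, so
\[
\|(u-u_\omega)^\circ\|_{(r)}\le\sqrt r\,\|u-u_\omega\|_{L^2}
=\sqrt{r\|u-u_\omega\|_{L^1}}\le rh+h^{-1}\|u-u_\omega\|_{L^1}.
\]
Together with \eqref{omega}, this yields $\|U^\circ\|_{(r)}\le(\kappa+3)V(U)$. By \eqref{coarea}, this bound holds for all real matrices of all sizes.

Finally, replace each entry of $U$ by a constant $p\times q$ block. This multiplies the singular values of $U^\circ$ by $\sqrt{pq}$, the variation $V_1$ by $p$, and $V_2$ by $q$. Therefore
\[
\|U^\circ\|_{(r)}\le(\kappa+3)\bigl(\sqrt{p/q}\,V_1+\sqrt{q/p}\,V_2\bigr).
\]
The infimum over positive integers $p$ and $q$ gives the lemma.
\end{proof}

\section{Asymptotic analysis}\label{sec3}
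This section estimates the operators $A_\gamma$. All upper bounds rest on the following inequality.

\begin{lemma}\label{cyclic}
Let $\theta$ be a permutation of a finite index set, and let $(p_j)$ and $(q_j)$ be families in two real Hilbert spaces. Then
\[
\Bigl\|\sum_j(p_{\theta j}-p_j)\otimes q_j\Bigr\|_*\le\frac2\pi\sum_{m=1}^\infty\frac1{4m^2-1}
\sum_j\bigl(\|p_{\theta^mj}-p_j\|^2+\|q_{\theta^mj}-q_j\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $P$ and $Q$ have the columns $p_j$ and $q_j$, and let $\Theta$ be the permutation matrix of $\theta$. The operator on the left is $P(\Theta-I)Q^T$. Since $\Theta-I$ is normal, it equals $M^{1/2}ZM^{1/2}$, where $M=|\Theta-I|$ and $Z$ is a contraction. The left-hand side is therefore at most
\[
\|PM^{1/2}\|_F\|QM^{1/2}\|_F\le\tfrac12\,{\rm trace}(PMP^T)+\tfrac12\,{\rm trace}(QMQ^T).
\]
The Fourier series of $|\sin t|$ can be written as
\[
|z-1|=\frac4\pi\sum_{m=1}^\infty\frac{|z^m-1|^2}{4m^2-1},\qquad|z|=1.
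\]
Thus ${\rm trace}(PMP^T)=\frac4\pi\sum_m(4m^2-1)^{-1}\|P(\Theta^m-I)\|_F^2$, and similarly for $Q$.
\end{proof}

A first consequence is a bound without unspecified constants.

\begin{proposition}\label{explicit}
Let $U\in\R^{n_1\times n_2}$ and $K=\lceil(n_1+n_2)/8\rceil$. Then
\[
\|U^\circ\|_*\le\frac1\pi\Bigl(1+\frac13+\dots+\frac1{2K-1}\Bigr)V(U).
\]
\end{proposition}

\begin{proof}
By \eqref{coarea} and Lemma \ref{walks}(a), it suffices to consider a closed walk with $N$ unit steps. Only one coordinate changes in each step, so $2A_\gamma=\sum_j(X_{j+2}-X_j)\otimes Y_{j+1}$, with indices modulo $N$. Lemma \ref{cyclic} with $\theta j=j+2$ and \eqref{spiral} give
\[
\|A_\gamma\|_*\le\frac N\pi\sum_{m=1}^\infty\frac{\min\{2m,2K\}}{4m^2-1}=\frac N\pi\sum_{m=1}^K\frac1{2m-1},
\]
where the equality follows from partial fractions.
\end{proof}

For example, every $256\times256$ image satisfies $\|U^\circ\|_*\le0.975\,V(U)$. The same method applies to walks that end on the frame.

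\begin{proposition}\label{free}
Let $u$ be normalized with $L=V^f(u)>0$. Then
\[
\|u^\circ\|_*\le\Bigl(\frac1{2\pi}\ln L+C\Bigr)L.
\]
\end{proposition}

The proof is in Appendix \ref{appA}.

For periodic images we have to gain a further factor $2/\pi$. It comes from a second use of Lemma \ref{cyclic}, for vectors that form no obtuse angles.

\begin{lemma}\label{potential}
For $i=1,2$, let $\mathcal E_i$ be a bounded subset of a real Hilbert space $\mathcal H_i$. Assume that $0\in\mathcal E_i$ and that any two elements of $\mathcal E_i$ have a nonnegative inner product. Let $\mathcal W:\mathcal H_2\to\mathcal H_1$ be a linear contraction. Then there are Lipschitz functions $g_i:\mathcal E_i\to\R$ such that
\[
|\langle p,\mathcal Wq\rangle-g_1(p)-g_2(q)|\le\frac1\pi\bigl(\|p\|^2+\|q\|^2\bigr),\qquad p\in\mathcal E_1,\ q\in\mathcal E_2.
\]
\end{lemma}

\begin{proof}
Put $w^\pm(p,q)=\langle p,\mathcal Wq\rangle\pm\frac1\pi(\|p\|^2+\|q\|^2)$ and define
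\[
g_1(p)=\sup\sum_{j=0}^{N-1}\bigl(w^-(p_{j+1},q_j)-w^+(p_j,q_j)\bigr).
\]
The supremum is over $N\ge1$, $q_j\in\mathcal E_2$, and $p_j\in\mathcal E_1$ with $p_0=0$ and $p_N=p$.

Suppose that $p_N=p_0$, and apply Lemma \ref{cyclic} to the cyclic shift. By assumption, $\|p_i-p_j\|^2\le\|p_i\|^2+\|p_j\|^2$, and likewise for the $q_j$. Since $\sum_m(4m^2-1)^{-1}=1/2$, we obtain
\[
\sum_{j=0}^{N-1}\langle p_{j+1}-p_j,\mathcal Wq_j\rangle\le\frac2\pi\sum_{j=0}^{N-1}\bigl(\|p_j\|^2+\|q_j\|^2\bigr).
\]
This says that $g_1(0)\le0$. Extending a chain by one step shows that
\begin{equation}\label{chain}
g_1(p')\ge g_1(p)+w^-(p',q)-w^+(p,q)
\end{equation}
for all $p$, $p'$, and $q$. The choice $p'=0$ proves that $g_1$ is finite. Let $g_2(q)=\sup_{p'}(w^-(p',q)-g_1(p'))$. This definition and \eqref{chain} give
\[
w^-(p,q)\le g_1(p)+g_2(q)\le w^+(p,q).
\]
Each $g_i$ is a finite-valued supremum of uniformly Lipschitz functions, because the sets are bounded. Hence it is Lipschitz.
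\end{proof}

Without the functions $g_i$, the constant in Lemma \ref{potential} would be $1/2$. In the proof of the next result, the contributions of these functions cancel to leading order, because the edges have zero total displacement.

\begin{proposition}\label{periodic}
Let $u$ be normalized with $L=V(u)>0$. Then
\[
\|u^\circ\|_*\le\Bigl(\frac1{\pi^2}\ln L+C(1+\ln L)^{3/4}\Bigr)L.
\]
\end{proposition}

The proof is in Appendix \ref{appB}. We can now answer the question of the introduction.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all integers $n_1,n_2\ge1$ and $r\ge2$ and all $U\in\R^{n_1\times n_2}$,
\begin{align}
\|U^\circ\|_{(r)}&\le\Bigl(\frac2{\pi^2}\ln r+C(\ln r)^{3/4}\Bigr)\sqrt{V_1(U)V_2(U)},\label{mainp}\\
\|U^\circ\|_{(r)}&\le\Bigl(\frac1\pi\ln r+C\Bigr)\sqrt{V_1^f(U)V_2^f(U)}.\label{mainf}
\end{align}
Conversely, for all $2\le r\le n$ there are binary $n\times n$ matrices $E$ and $\Delta$ such that
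\[
\frac{\|E^\circ\|_{(r)}}{\sqrt{V_1(E)V_2(E)}}\ge\frac2{\pi^2}\ln r-C,\qquad
\frac{\|\Delta^\circ\|_{(r)}}{\sqrt{V_1^f(\Delta)V_2^f(\Delta)}}\ge\frac1\pi\ln r-C.
\]
\end{theorem}

\begin{proof}
The upper bounds follow by inserting Propositions \ref{periodic} and \ref{free} into Lemma \ref{coarse}.

For $0\le m<n$, let $E_m$ be the band whose $(i,j)$ entry is $1$ when $(i+j)\bmod n<m$ and $0$ otherwise. For $m\ge1$ we have $V_1=V_2=2n$. A column permutation makes $E_m$ circulant, so the singular values of $E_m^\circ$ are $0$ and
\[
\frac{|\sin(\pi km/n)|}{\sin(\pi k/n)},\qquad1\le k<n.
\]
With $q=n/\gcd(k,n)\ge n/k$, the mean of the numerator over $m$ is
\[
\frac1q\cot\frac\pi{2q}\ge\frac2\pi-\frac{Ck^2}{n^2}.
\]
Using the indices $k$ and $n-k$ for $1\le k<r/2$, we find that the mean of $\|E_m^\circ\|_{(r)}$ is at least
\[
\sum_{1\le k<r/2}\frac{2n}{\pi k}\Bigl(\frac2\pi-\frac{Ck^2}{n^2}\Bigr)\ge\frac{4n}{\pi^2}\ln r-Cn.
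\]
Since $E_0=0$, some $E=E_m$ with $m\ge1$ attains at least the mean.

Let $\Delta_{ij}=1$ for $i\ge j$ and $\Delta_{ij}=0$ otherwise. Then $V_1^f=V_2^f=n-1$. The matrix with entries $\Delta_{ij}-(i-j)/n$ is circulant and has the same centered part as $\Delta$. Its discrete Fourier transform shows that the nonzero singular values of $\Delta^\circ$ are $1/(2\sin(\pi k/n))$, $1\le k<n$. The same choice of indices gives $\|\Delta^\circ\|_{(r)}\ge\frac n\pi\ln r-Cn$.
\end{proof}

\section{Examples and applications}\label{sec4}
We apply Theorem \ref{main} to two imaging models and to integral operators. In the first two subsections, $U$ is an $n\times n$ matrix with mean value $\bar U$, and $\one$ is the vector of ones. We will use the inequalities
\begin{equation}\label{mean}
\|U^\circ\|_*\le\min_{c\in\R}\|U-c\one\one^T\|_*\le\|U-\bar U\one\one^T\|_*\le\|U^\circ\|_*+\tfrac14V(U).
\end{equation}
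The first holds because $\Pi$ is a projector that annihilates $\one$. For the last, write $U-\bar U\one\one^T=U^\circ+b\one^T+\one d^T$, where $b$ and $d$ contain the centered row and column means. We have $\max b-\min b\le V_2/(2n)$, and hence $\|b\one^T\|_*=\sqrt n\,\|b\|_2\le V_2/4$. Similarly, $\|\one d^T\|_*\le V_1/4$.

\subsection{Segmented images}
A segmented image takes its values in a finite set $\mathcal G$ of gray levels. For such images we can compare the two regularization terms of \eqref{model} directly, although $R$ is not convex.

\begin{corollary}\label{cnc}
Let $\mathcal G\subset\R$ be finite with at least two elements. Let $c_{\mathcal G}$ be the maximum of $2h/\phi(\sqrt2\,h)$ over the positive differences $h$ of elements of $\mathcal G$. Then, for $n\ge2$,
\[
\max_U\frac{\|U\|_*-n|\bar U|}{R(U)}=c_{\mathcal G}\Bigl(\frac{\ln n}{\pi^2}+O\bigl((\ln n)^{3/4}\bigr)\Bigr),
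\]
where $U$ ranges over the nonconstant matrices in $\mathcal G^{n\times n}$. The implied constant does not depend on $\mathcal G$, $a$, $T$, or $T_2$.
\end{corollary}

\begin{proof}
By \eqref{phi}, $\phi'(t)/t$ is nonincreasing, so $t\mapsto\phi(\sqrt t)$ is concave. If $[p,q]^T$ is an entry of $\nabla U$, then
\[
\phi\bigl(\sqrt{p^2+q^2}\bigr)\ge\tfrac12\phi(\sqrt2|p|)+\tfrac12\phi(\sqrt2|q|)\ge(|p|+|q|)/c_{\mathcal G}.
\]
Thus $V(U)\le c_{\mathcal G}R(U)$. The upper bound follows from the triangle inequality, \eqref{mean}, and \eqref{mainp} with $r=n$, since $2\sqrt{V_1V_2}\le V$.

For the lower bound, choose $g,g+h\in\mathcal G$ that attain $c_{\mathcal G}$, and let $U=g\one\one^T+hE$ with the band $E$ of Theorem \ref{main}. The two components of $\nabla U$ coincide, so $V(U)=c_{\mathcal G}R(U)$. All row and column means are equal, so $\|U\|_*=n|\bar U|+\|U^\circ\|_*$. The lower bound of Theorem \ref{main} completes the proof.
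\end{proof}

We always have $\|U\|_*\ge n|\bar U|$. On segmented images, the low-rank term is therefore a penalty on the mean brightness plus a nonnegative remainder. The remainder is at most a logarithmic multiple of the CNC term, and diagonal bands are asymptotically the worst case.

\subsection{Cartoon-texture decomposition}
Zhang and He \cite{ZH} split an image $B$ into a cartoon $U$ and a texture $Z$; see also \cite{TH}. For undegraded data, their model is
\begin{equation}\label{clrp}
\min_{U,Z}\Bigl\{\tau\,{\rm TV}(U)+\mu\|Z\|_*+\tfrac12\|U+Z-B\|_F^2\Bigr\},\qquad\tau,\mu>0.
\end{equation}
We take ${\rm TV}(U)=\sum_{i,j}\|(\nabla U)_{ij}\|_2$ with circulant differences.

\begin{corollary}
There is a threshold $K_n=\frac{\sqrt2}{\pi^2}\ln n+O((\ln n)^{3/4})$ with the following properties. If $\tau/\mu>K_n$, then for every $B$, every minimizer of \eqref{clrp} has a constant cartoon. If $\tau/\mu<K_n$, then for some $B$, no minimizer has a constant cartoon.
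\end{corollary}

\begin{proof}
Let $K_n$ be the maximum of $\min_c\|U-c\one\one^T\|_*/{\rm TV}(U)$ over nonconstant $U$. We have $V\le\sqrt2\,{\rm TV}$, with equality for the bands. Theorem \ref{main} and \eqref{mean} then give the asymptotic formula.

If $\tau>K_n\mu$ and $U$ is not constant, then moving $U-c\one\one^T$ from the cartoon to the texture, with the optimal $c$, strictly lowers the objective.

If $\tau<K_n\mu$, let $B$ attain the maximum that defines $K_n$. Since $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$, a pair with a constant cartoon has objective value at least $\mu K_n{\rm TV}(B)-\mu^2n/2$. The pair $(B,0)$ has the value $\tau\,{\rm TV}(B)$. The latter is smaller once $B$ is multiplied by a sufficiently large number.
\end{proof}

\subsection{Kernels of bounded variation}
Let $u\in BV(\R^2)$ be real-valued with compact support. Let $V_1(u)$ and $V_2(u)$ be the total variations of its two partial derivatives. We regard $u$ as an integral operator on $L^2(\R)$ and write $\|u\|_{S_p}=(\sum_k\sigma_k^p)^{1/p}$. Let $A_p$ be the best constant in
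\[
\|u\|_{S_p}\le A_p\sqrt{V_1(u)V_2(u)}.
\]
The case $p=2$, with $A_2=1/2$, is the Gagliardo--Nirenberg inequality.

\begin{corollary}
Inequality \eqref{mainp} holds for these kernels without centering, and the constant $2/\pi^2$ remains optimal. Moreover, $(p-1)A_p\to2/\pi^2$ as $p\downarrow1$.
\end{corollary}

\begin{proof}
Averaging over the cells of a square grid increases neither variation, and the averages converge to $u$ in $L^2$ as the grid is refined. The effect of centering tends to zero in $L^2$ as the surrounding box grows. Hence \eqref{mainp} passes to the limit.

Let $\vartheta=1-1/p$. From $\sigma_k\le k^{-1/p}\|u\|_{S_p}$ we obtain
\[
\|u\|_{S_p}\le\sum_kk^{-\vartheta}\sigma_k=\vartheta\int_1^\infty\frac{\|u\|_{(\lfloor t\rfloor)}}{t^{1+\vartheta}}\,dt
\le\Bigl(\frac2{\pi^2\vartheta}+\frac C{\vartheta^{3/4}}\Bigr)\sqrt{V_1V_2}.
\]

For the lower bounds, let $u_t$ be the indicator of the tilted rectangle $\{|x-y|<t<x+y<2-t\}$, where $0<t<1$. Both variations equal $2$. Direct integration shows that the functions $\sin(\pi kx)$ on $(0,1)$ are eigenfunctions, with eigenvalues $2\sin(\pi kt)/(\pi k)$. The mean modulus of the $k$th eigenvalue over $t$ is $4/(\pi^2k)$. By convexity,
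\[
\sup_t\|u_t\|_{(r)}\ge\frac4{\pi^2}\ln r,\qquad
\sup_t\|u_t\|_{S_p}\ge\frac4{\pi^2}\Bigl(\sum_kk^{-p}\Bigr)^{1/p}\sim\frac4{\pi^2(p-1)}.
\]
Division by $\sqrt{V_1V_2}=2$ gives both lower bounds.
\end{proof}

\section{Conclusion}\label{sec5}
The gradient of an image controls its centered Ky Fan norms up to a logarithmic factor. The optimal leading coefficient is $2/\pi^2$ for circulant differences and $1/\pi$ for free boundaries. To first order, no image exceeds the best diagonal band in the first case or a single diagonal edge in the second. For free boundaries, Theorem \ref{main} determines the best factor up to a bounded term. For circulant differences, it places the remainder between $-C$ and $C(\ln r)^{3/4}$. We do not know the true order of this remainder.

\begin{thebibliography}{99}

\bibitem{ACN}
J. R. Angelos, C. C. Cowen, S. K. Narayan, Triangular truncation and finding the norm of a Hadamard multiplier, Linear Algebra and Its Applications, 170, 117--135 (1992).

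\bibitem{BA}
A. Beurling, L. Ahlfors, The boundary correspondence under quasiconformal mappings, Acta Mathematica, 96, 125--142 (1956).

\bibitem{BS}
M. Sh. Birman, M. Z. Solomyak, Estimates of singular numbers of integral operators, Russian Mathematical Surveys, 32(1), 15--89 (1977).

\bibitem{CNC}
R. Chan, A. Lanza, S. Morigi, F. Sgallari, Convex non-convex image segmentation, Numerische Mathematik, 138, 635--680 (2018).

\bibitem{CDPX}
A. Cohen, R. DeVore, P. Petrushev, H. Xu, Nonlinear approximation and the space $BV(\R^2)$, American Journal of Mathematics, 121, 587--628 (1999).

\bibitem{EEJR}
M. El Guide, A. El Hachimi, K. Jbilou, L. Reichel, Low-rank regularized convex-non-convex problems for image segmentation or completion, arXiv:2508.21765 (2025).

\bibitem{Hu}
A. Hurwitz, Sur quelques applications g\'eom\'etriques des s\'eries de Fourier, Annales Scientifiques de l'\'Ecole Normale Sup\'erieure, 19, 357--408 (1902).

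\bibitem{NW}
D. Needell, R. Ward, Stable image reconstruction using total variation minimization, SIAM Journal on Imaging Sciences, 6, 1035--1058 (2013).

\bibitem{Nik}
V. Nikiforov, Beyond graph energy: norms of graphs and matrices, arXiv:1510.02850 (2015).

\bibitem{Ni}
L. Nirenberg, On elliptic partial differential equations, Annali della Scuola Normale Superiore di Pisa, 13, 115--162 (1959).

\bibitem{Ro}
R. T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific Journal of Mathematics, 17, 497--510 (1966).

\bibitem{ROF}
L. I. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D, 60, 259--268 (1992).

\bibitem{TH}
W. Tang, H. He, A robust low-rank prior model for structured cartoon-texture image decomposition with heavy-tailed noise, arXiv:2603.27579 (2026).

\bibitem{YH}
T. Yokota, H. Hontani, Simultaneous visual data completion and denoising based on tensor rank and total variation minimization and its primal-dual splitting algorithm, Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition (2017).

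\bibitem{Yo}
L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, Acta Mathematica, 67, 251--282 (1936).

\bibitem{ZH}
Z. Zhang, H. He, A customized low-rank prior model for structured cartoon-texture image decomposition, Signal Processing: Image Communication, 96, Art. 116308 (2021).

\bibitem{Zy}
A. Zygmund, Trigonometric Series, 3rd ed., Cambridge University Press, Cambridge, 2002.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{free}}\label{appA}
Let $\gamma$ be a walk from Lemma \ref{walks}(b), with $N$ steps and length $\Lambda$. Then $N\le\Lambda\le2N$ and $N\le L$. Put $Z_j=(X_j,Y_j)\in H_1\oplus H_2$. By \eqref{spiral}, $\|Z_i-Z_j\|^2$ is at most the length of the walk between the vertices $i$ and $j$. Close the sequence by the straight segment
\[
Z_{N+j}=Z_N+\frac jN(Z_0-Z_N),\qquad0\le j\le N,
\]
and take indices modulo $2N$. Then
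\[
\sum_{j=0}^{2N-1}(X_{j+1}-X_j)\otimes Y_j=A_\gamma+(X_0-X_N)\otimes\bar Y,
\]
where $\bar Y$ lies on the segment between $Y_0$ and $Y_N$. The last term vanishes if $\gamma$ is closed or if both ends satisfy $x\in\{0,\ell_1\}$. Otherwise $Y_0=0$ or $Y_N=0$, and the term has nuclear norm at most $\Lambda$.

We estimate $\Sigma_m=\sum_{j=0}^{2N-1}\|Z_{j+m}-Z_j\|^2$. For $m\le N$ there are three kinds of index ranges $[j,j+m]$.
\begin{enumerate}
\item The ranges within the walk contribute at most $m\Lambda$ in total.
\item The ranges within the segment contribute at most $N(m/N)^2\Lambda\le2m^2$.
\item At most $2m$ ranges cross a junction. Each contributes at most $(\sqrt{2m}+m\sqrt\Lambda/N)^2\le8m$.
\end{enumerate}
Hence $\Sigma_m\le m\Lambda+18m^2$ for $m\le N$. All $Z_j$ lie in a convex set of diameter at most $\sqrt\Lambda$, so $\Sigma_m\le2N\Lambda$ for every $m$. Lemma \ref{cyclic} now gives
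\[
\|A_\gamma\|_*\le\Lambda+\frac2\pi\sum_{m\le N}\frac{m\Lambda+18m^2}{4m^2-1}+\frac2\pi\sum_{m>N}\frac{2N\Lambda}{4m^2-1}
\le\Bigl(\frac{\ln N}{2\pi}+C\Bigr)\Lambda.
\]
Summation over the walks proves the proposition.

\section{Proof of Proposition \ref{periodic}}\label{appB}
Use the walks of Lemma \ref{walks}(a). By duality, there is a contraction $W:H_2\to H_1$ with $W=\Pi W\Pi$ and
\begin{equation}\label{dual}
\|u^\circ\|_*=\sum_\gamma\sum_j\langle X_{j+1}-X_j,WY_j\rangle.
\end{equation}
Put
\[
S=\min\{\ell_1,\ell_2,L\}\ge1,\qquad\nu=1+\ln S,\qquad\eps=\nu^{-1/2}.
\]
We smooth the walks at the scales $1\le s\le S$ and follow the change of the sum \eqref{dual} with $s$.

\emph{Step 1: Harmonic extension.}
Let
\[
k_\rho(x)=\frac1{\ell_1}\sum_{m\in\mathbb Z}e^{-2\pi|m|\rho/\ell_1}e^{2\pi{\rm i}mx/\ell_1}>0
\]
be the periodic Poisson kernel. For $\zeta=(x,\rho)$ with $\rho>0$, define
\[
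X(\zeta)=\int_0^{\ell_1}k_\rho(x-x')X(x')\,dx',\qquad P_1=\partial_xX,\qquad Q_1=\partial_\rho X,
\]
and let $X(x,0)=X(x)$. The vector $P_1(\zeta)\in H_1$ is the function $k_\rho(x-\cdot)-1/\ell_1$. The vector $Q_1(\zeta)$ is obtained by multiplying the $m$th term of its series by ${\rm i}\,{\rm sign}(m)$. Parseval's identity gives
\begin{gather}
\langle P_1(\zeta),P_1(\zeta')\rangle=\langle Q_1(\zeta),Q_1(\zeta')\rangle=k_{\rho+\rho'}(x-x')-1/\ell_1,\label{gram}\\
\|P_1(\zeta)\|^2=\|Q_1(\zeta)\|^2=\frac2{\ell_1(e^{4\pi\rho/\ell_1}-1)}\le\frac1{2\pi\rho}.\label{size}
\end{gather}
Averaging \eqref{spiral} controls increments of $X$ in $x$, and integrating the bound for $\|Q_1\|$ controls increments in $\rho$. Thus, for $\rho,\rho'\ge0$,
\begin{equation}\label{holder}
\|X(\zeta)-X(\zeta')\|^2\le C|\zeta-\zeta'|,\qquad\|X(\zeta)\|^2\le\ell_1/4.
\end{equation}
We define $Y(\zeta)$, $P_2$, and $Q_2$ in the same way, with $\ell_2$ in place of $\ell_1$.

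\emph{Step 2: Potentials.}
For $0<\rho\le2S$ and $\alpha=\pm1$, let
\[
e_i^\alpha(\zeta)=\rho\,\bigl(\alpha(P_i(\zeta)+1/\ell_i),\ Q_i(\zeta)+1/\ell_i\bigr)\in H_i\oplus H_i.
\]
By \eqref{gram}, two of these vectors have a positive inner product if their signs agree, and they are orthogonal otherwise. By \eqref{size},
\[
\|e_i^+(\zeta)\|^2=\|e_i^-(\zeta)\|^2\le\rho/\pi+2\rho^2/S.
\]
Let $\mathcal E_i$ consist of these vectors and $0$, and let $\mathcal W(p,q)=(Wq,-Wp)$. Since $W=\Pi W\Pi$,
\begin{equation}\label{w}
w:=\langle e_1^{\alpha_1}(\zeta_1),\mathcal We_2^{\alpha_2}(\zeta_2)\rangle
=\rho_1\rho_2\bigl(\alpha_1\langle P_1,WQ_2\rangle-\alpha_2\langle Q_1,WP_2\rangle\bigr).
\end{equation}

Take $g_1$ and $g_2$ from Lemma \ref{potential}, and set
\[
f_i(\zeta)=\tfrac12\bigl(g_i(e_i^+(\zeta))-g_i(e_i^-(\zeta))\bigr).
\]
The function $f_i$ is continuous and $\ell_i$-periodic in its first variable. Reversing both signs changes $w$ into $-w$. Taking half the difference of the two instances of Lemma \ref{potential}, we obtain
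\begin{equation}\label{key}
|w-\alpha_1f_1(\zeta_1)-\alpha_2f_2(\zeta_2)|\le\frac{\rho_1+\rho_2}{\pi^2}+\frac{\rho_1^2+\rho_2^2}S.
\end{equation}
The same argument with one of the two vectors equal to $0$ gives
\begin{equation}\label{fbound}
|f_i(\zeta)|\le\|e_i^+(\zeta)\|^2/\pi\le C\rho.
\end{equation}

\emph{Step 3: Smoothing the walks.}
Parametrize the walks by arc length as $(x_1(t),x_2(t))$, $t\in\Gamma$, where $\Gamma$ is a disjoint union of circles of total length $L$. Then
\begin{equation}\label{winding}
|\dot x_1|+|\dot x_2|=1\quad\text{a.e.},\qquad\int_\Gamma\dot x_i\,dt=0.
\end{equation}
Fix a smooth even probability density $\eta$ supported in $[-1,1]$. Using a continuous lift of $x_i$ to the real line for each circle, define for $1\le s\le S$
\[
z_i(t,s)=\int\eta(\tau)x_i(t-s\tau)\,d\tau,\qquad v_i=\partial_tz_i,\qquad b_i=(v_i^2+\eps^2)^{1/2}.
\]
The function $z_i$ is smooth and well defined modulo $\ell_i$. From now on, let
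\[
\rho_i=sb_i,\qquad\zeta_i=(z_i,\rho_i),\qquad\alpha_i={\rm sign}(v_i),
\]
with $\alpha_i=1$ where $v_i=0$. Then $\eps\le b_i\le2$ and $b_1+b_2\le1+2\eps$. With
\[
\delta=\eps+\sum_{i=1}^2\bigl(|\partial_sz_i|+s|\partial_tv_i|+s|\partial_sv_i|\bigr),
\]
we have
\begin{equation}\label{conformal}
|\partial_tz_i-\alpha_ib_i|\le\delta,\quad|\partial_sz_i|\le\delta,\quad|\partial_t\rho_i|\le\delta,\quad|\partial_s\rho_i-b_i|\le\delta.
\end{equation}

The functions $\partial_sz_i$, $s\partial_tv_i$, and $s\partial_sv_i$ have the form $\int\psi(\tau)\dot x_i(t-s\tau)\,d\tau$, with $\psi=-\tau\eta$, $\psi=\eta'$, and $\psi=-(\tau\eta)'$, respectively. Hence $\delta\le C$. Each $\psi$ is smooth, has compact support, and has integral zero. Therefore $\int_0^\infty|\hat\psi(s\xi)|^2\,ds/s\le C$ uniformly in $\xi$. Parseval's identity on each circle and $\eps^2\ln S\le1$ give the first of the bounds
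\begin{equation}\label{square}
\int_1^S\!\!\int_\Gamma\delta^2\,\frac{dt\,ds}s\le CL,\qquad
\int_1^S\!\!\int_\Gamma\delta\,\frac{dt\,ds}s\le CL\nu^{1/2}.
\end{equation}
The second follows from the first by the Cauchy--Schwarz inequality.

\emph{Step 4: The two extreme scales.}
Let $\mathbf X=X(\zeta_1)$, $\mathbf Y=Y(\zeta_2)$, and
\[
I(s)=\int_\Gamma\langle\partial_t\mathbf X,W\mathbf Y\rangle\,dt.
\]
By \eqref{conformal}, $|\partial_t\zeta_i|\le C$. By \eqref{size}, both $\|\partial_t\mathbf X\|$ and $\|\partial_t\mathbf Y\|$ are then at most $C(\eps s)^{-1/2}$.

Let $s=S$. On each circle, one of $\mathbf X$ and $\mathbf Y$ stays within $C\sqrt S$ of a constant vector. This follows from the first inequality of \eqref{holder} if $S=L$, and from the second if $S=\ell_1$ or $S=\ell_2$. Subtracting the constant does not change the integral over the circle. After an integration by parts, if needed, we obtain $|I(S)|\le CL\eps^{-1/2}$.

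Let $s=1$. On the $j$th step $[t_j,t_{j+1}]$ of a walk, \eqref{holder} gives $\|\mathbf X-X_j\|\le C$ and $\|\mathbf Y-Y_j\|\le C$. Replacing $\mathbf Y$ by $Y_j$ changes the integral by at most $C\eps^{-1/2}$ per step. The integral over the walk then becomes
\[
\sum_j\langle\mathbf X(t_{j+1})-\mathbf X(t_j),WY_j\rangle=-\sum_j\langle\mathbf X(t_{j+1}),W(Y_{j+1}-Y_j)\rangle.
\]
Replacing $\mathbf X(t_{j+1})$ by $X_{j+1}$ on the right costs at most $C$ per step and produces the inner sum of \eqref{dual}. There are at most $L$ steps in all. Combining the two scales, we get
\begin{equation}\label{ends}
\|u^\circ\|_*\le|I(S)-I(1)|+CL\nu^{1/4}.
\end{equation}

\emph{Step 5: The intermediate scales.}
Integration by parts in $t$ yields
\[
I'(s)=\int_\Gamma\bigl(\langle\partial_t\mathbf X,W\partial_s\mathbf Y\rangle-\langle\partial_s\mathbf X,W\partial_t\mathbf Y\rangle\bigr)\,dt.
\]
By \eqref{conformal} and \eqref{size}, the vectors $\partial_t\mathbf X$ and $\partial_s\mathbf X$ differ from $\alpha_1b_1P_1$ and $b_1Q_1$, respectively, by at most $C\delta(sb_1)^{-1/2}$. The analogous statement holds for $\mathbf Y$. In view of \eqref{w}, the integrand differs from $w/s^2$ by at most
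\[
C\,\frac{(b_1+b_2)\delta+\delta^2}{s\sqrt{b_1b_2}}\le\frac Cs\bigl(\eps^{-1/2}\delta+\eps^{-1}\delta^2\bigr).
\]
By \eqref{square}, the integral of this error is at most $CL\nu^{3/4}$. The right-hand side of \eqref{key}, divided by $s^2$, is at most $(1+2\eps)/(\pi^2s)+8/S$. Consequently,
\begin{equation}\label{middle}
|I(S)-I(1)|\le\frac{L\ln S}{\pi^2}+CL\nu^{3/4}+|J_1|+|J_2|,
\end{equation}
where
\[
J_i=\int_1^S\!\!\int_\Gamma\alpha_if_i(\zeta_i)\,\frac{dt\,ds}{s^2}.
\]

\emph{Step 6: Cancellation of the potentials.}
We fix $i$ and omit it from the notation. Define
\[
F(x,\rho)=\int_1^\rho f(x,\tau)\,\frac{d\tau}{\tau^2},\qquad G(s)=\int_\Gamma F(z,\rho)\,\partial_tz\,dt.
\]
Then
\begin{equation}\label{stokes}
G(S)-G(1)=\int_1^S\!\!\int_\Gamma\frac{f(\zeta)}{\rho^2}\bigl(\partial_s\rho\,\partial_tz-\partial_t\rho\,\partial_sz\bigr)\,dt\,ds.
\end{equation}
For smooth $f$, this follows by differentiating $G$ and integrating by parts in $t$. For continuous $f$, it follows by uniform approximation with smooth periodic functions on $\eps\le\rho\le2S$.

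By \eqref{conformal}, the Jacobian in \eqref{stokes} differs from $\alpha b^2$ by at most $C(b\delta+\delta^2)$. By \eqref{fbound}, $|f|/\rho^2\le C/(sb)$. The integrand therefore differs from $\alpha f/s^2$ by at most $C(\delta+\delta^2/\eps)/s$, and \eqref{square} gives
\[
|J|\le|G(S)|+|G(1)|+CL\nu^{1/2}.
\]

It remains to bound $G$. For fixed $s$, the function $F(\cdot,s)$ is $\ell$-periodic. On each circle, $z(\cdot,s)$ has the same winding number as $x$, and these winding numbers add up to zero by \eqref{winding}. Hence
\[
\int_\Gamma F(z,s)\,\partial_tz\,dt=\Bigl(\frac1\ell\int_\Gamma\dot x\,dt\Bigr)\int_0^\ell F(x',s)\,dx'=0.
\]
Moreover, \eqref{fbound} gives $|F(z,sb)-F(z,s)|\le C|\ln b|$, while $|\partial_tz|\le b\le2$. It follows that
\[
|G(s)|\le C\int_\Gamma b\,|\ln b|\,dt\le CL.
\]
Thus $|J_1|+|J_2|\le CL\nu^{1/2}$. Since $S\le L$, the proposition follows from \eqref{ends} and \eqref{middle}.

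\end{document}
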